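# A joint law of the iterated logarithm for recursive quantile and superquantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bercu, Costa and Gadat estimate a quantile and its superquantile by two recursions running on different time scales. Each error satisfies a law of the iterated logarithm, and the two errors are asymptotically independent. We determine how large they can be at the same time. The almost sure cluster set of the pair is an ellipse with two caps removed, and it becomes a square when the superquantile step is of order $1/n$. For heavy tails, an infinite half-strip is attached to it, whose width depends on the moment index of the distribution. We also obtain a necessary and sufficient integral test for joint confidence regions. The proofs approximate the two trajectories by independent Ornstein–Uhlenbeck processes.

## 1. Introduction

The quantile and the superquantile of a loss, called value at risk and conditional value at risk in finance, are usually reported together. Stochastic approximation estimates both from a stream of data with constant memory.

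Let $X$ be a real random variable with distribution function $F$ and integrable positive part $X_+$. Fix $\alpha\in(0,1)$ and put $\bar\alpha=1-\alpha$. The quantile $\theta_\alpha$ and the superquantile $\vartheta_\alpha$ are defined by
$$F(\theta_\alpha)=\alpha,\qquad \vartheta_\alpha=\mathbb E[X\mid X>\theta_\alpha].$$

Bercu, Costa and Gadat [2] estimate this pair on two time scales. They give a law of the iterated logarithm (LIL) for each coordinate and a joint central limit theorem with diagonal covariance. This leaves open a question that arises as soon as both estimates are monitored along one run: *which pairs of large errors occur simultaneously, infinitely often?*

There are two natural guesses. The central limit theorem suggests a disc, as for sums of independent vectors. The separation of time scales suggests that the fast error sweeps its whole range while the slow one stands still, which would give a square. We show that the first guess is never right, and that the second is right only for a superquantile step of order $1/n$.

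Section 2 recalls the algorithms and earlier work, and Section 3 states the results. The coupling behind them is built in Section 4. Sections 5 and 6 prove the joint LIL and the integral test. Section 7 gives examples and an extension to other algorithms.

## 2. Overview of existing literature

Let $(X_n)$ be independent copies of $X$. The Robbins–Monro estimator of the quantile is
$$\theta_{n+1}=\theta_n+a_n(J_{n+1}-\bar\alpha),\qquad J_{n+1}=\mathrm I_{\{X_{n+1}>\theta_n\}}. \tag{2.1}$$
The standard and the convexified superquantile estimators of [2] are
$$\widehat\vartheta_{n+1}=(1-b_n)\widehat\vartheta_n+b_n\frac{X_{n+1}J_{n+1}}{\bar\alpha},\qquad \widetilde\vartheta_{n+1}=(1-b_n)\widetilde\vartheta_n+b_n\,\ell(\theta_n,X_{n+1}), \tag{2.2}$$
where $\ell(\theta,x)=\theta+(x-\theta)_+/\bar\alpha$ is the function of Rockafellar and Uryasev [18]. The one-time-scale version is due to Bardou, Frikha and Pagès [1].

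Throughout, $\vartheta_n$ stands for either estimator, and the initial values are square integrable and independent of the sample. As in [2],
$$a_n=\frac{a_1}{n^a},\qquad b_n=\frac{b_1}{n^b},\qquad \frac12<a<b\le 1,$$
with $a_1,b_1>0$, and $b_1>1/2$ if $b=1$. Put $\beta=b_1$ if $b<1$ and $\beta=b_1-1/2$ if $b=1$.

Let $f_\alpha$ be the density of $X$ at $\theta_\alpha$, and let $\tau^2=\operatorname{Var}((X-\theta_\alpha)_+)/\bar\alpha^2$. The asymptotic variances and the standardized errors are
$$\Gamma_\theta=\frac{a_1\alpha\bar\alpha}{2f_\alpha},\quad \Gamma_\vartheta=\frac{b_1^2\tau^2}{2\beta},\qquad U_n=\sqrt{\frac{n^a}{\Gamma_\theta}}\,(\theta_n-\theta_\alpha),\quad V_n=\sqrt{\frac{n^b}{\Gamma_\vartheta}}\,(\vartheta_n-\vartheta_\alpha).$$
The two recursions have the clocks
$$s(x)=a_1f_\alpha\int_1^x y^{-a}\,dy,\qquad t(x)=\beta\int_1^x y^{-b}\,dy.$$
We write $s_n=s(n)$, $t_n=t(n)$ and, for large $n$,
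$$\varphi_n=\sqrt{2\log s_n},\qquad \psi_n=\sqrt{2\log t_n}.$$
Thus $\varphi_n^2\sim2(1-a)\log n$, while $\psi_n^2\sim 2(1-b)\log n$ if $b<1$ and $\psi_n^2\sim2\log\log n$ if $b=1$.

The LIL for the quantile is classical, see Pelletier [16]. Under assumption $(\mathcal A_1)$ below, it gives
$$\theta_n-\theta_\alpha=O\big(\sqrt{n^{-a}\log n}\big)\qquad\text{a.s.} \tag{2.3}$$
Under smoothness and moment assumptions, the results stated in [2] are
$$\limsup_{n\to\infty}\pm\frac{U_n}{\varphi_n}=\limsup_{n\to\infty}\pm\frac{V_n}{\psi_n}=1\quad\text{a.s.},\qquad (U_n,V_n)\xrightarrow{\ \mathcal L\ }\mathcal N(0,I_2). \tag{2.4}$$
Later work on recursive superquantiles provides risk bounds [5] and central limit theorems for nested and multilevel schemes [6].

For a multivariate algorithm with one time scale, Mokkadem and Pelletier [14] proved that the cluster set is an ellipsoid. For two time scales, they obtained the joint central limit theorem and a separate almost sure upper bound for each component [15]. Han, Li, Liang and Zhang [11] proved that each component, taken separately on bounded intervals of its own clock, converges weakly to an Ornstein–Uhlenbeck process. Almost sure approximations are known for a single Robbins–Monro sequence [12] and for its average [20]. To our knowledge, neither the joint cluster set nor a joint integral test has been determined for a two-time-scale algorithm.

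Several ideas below come from elsewhere. The two constraints that define the cluster set have the form found in Derrida's generalized random energy model [8, 4]. Condition (3.2) is the moment condition in Lai's law for delayed sums [13]. Creating independence by exchanging pieces of two independent copies is a device from the strong approximation of additive functionals [7]. Borel–Cantelli lemmas based on Gaussian maximal correlation appear in [3].

## 3. Main results

We make two assumptions.

$(\mathcal A_1)$ Near $\theta_\alpha$, the function $F$ has a Lipschitz derivative $f$, and $f_\alpha=f(\theta_\alpha)>0$.

$(\mathcal A_2)$ The moment index $p_*=\sup\{p>0:\mathbb E[X_+^p]<\infty\}$ satisfies $p_*>2$.

An *OU process* is a continuous centered Gaussian process on $[0,\infty)$ with covariance $e^{-|r-r'|}$. The noises of the two recursions are positively correlated. Our first result shows that their whole trajectories are nevertheless asymptotically independent.

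**Theorem 3.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. On an enlarged probability space there are two OU processes $\xi,\eta$ and a nonnegative sequence $(R_n)$, the three being independent, such that for some $\varepsilon>0$,*
$$U_n=\xi(s_n)+O(n^{-\varepsilon}),\qquad V_n=\eta(t_n)+R_n+O(n^{-\varepsilon})\qquad\text{a.s.} \tag{3.1}$$
*The sequence $(R_n)$, defined in (4.4), is the contribution of the large observations. If $p_*>2/b$, and in particular if $b=1$, one may take $R_n=0$.*

Put $\rho=(1-b)/(1-a)\in[0,1)$ and
$$\mathcal D=\big\{(u,v)\in\mathbb R^2:\ u^2+\rho v^2\le1,\ |v|\le1\big\}.$$

**Theorem 3.2 (joint LIL).** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. If*
$$\mathbb E\Big[X_+^{2/b}\big(\log(e+X_+)\big)^{-1/b}\Big]<\infty, \tag{3.2}$$
*then almost surely the sequence $(U_n/\varphi_n,V_n/\psi_n)$ is bounded and its cluster set is $\mathcal D$. If (3.2) fails, its cluster set in $\mathbb R^2$ is almost surely $\mathcal D\cup\mathcal S$, where*
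$$\mathcal S=[-u_*,u_*]\times[0,\infty),\qquad u_*=\Big(1-\frac{b\,(p_*-2)}{2(1-a)}\Big)^{1/2}.$$

**Remark 3.1.** For $b=1$, condition (3.2) is automatic and $\mathcal D=[-1,1]^2$, so both errors reach their extreme values together. For $b<1$, the shape has a heuristic explanation. Up to time $n$, the slow error takes about $t_n$ independent values. About $t_n^{1-v^2}$ of them reach $v\psi_n$, which forces $|v|\le1$. Each of these gives $s_n/t_n$ trials to the fast error, hence about $s_n^{1-\rho v^2}$ trials in all.

**Remark 3.2.** If (3.2) fails, then $2<p_*\le2/b$, so that $1-\rho\le u_*^2<1$. The cluster set is then unbounded and not convex. In particular, the upper half of the superquantile LIL in (2.4) requires (3.2). A moment of order greater than $2$, as assumed in Theorem 3.3 of the arXiv version of [2], is not enough for it. The lower half remains valid.

We next describe the boundary behavior exactly. Call a Borel set $\mathcal C\subset\mathbb R^2$ *solid* if, with each point $(u,v)$, it contains all $(u',v')$ such that $|u'|\le|u|$ and $|v'|\le|v|$. Its *profile* is the nonincreasing function
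$$g(v)=\sup\{u\ge0:(u,v)\in\mathcal C\}\in[0,\infty],\qquad v\ge0,$$
with $\sup\emptyset=0$. Let $\Psi(u)=\sqrt{1+u^2}\,e^{-u^2/2}$, which is decreasing on $[0,\infty)$, and let $\Psi(\infty)=0$.

**Theorem 3.3 (integral test).** *Assume $(\mathcal A_1)$ and $p_*>2/b$. Let $(\mathcal C_n)$ be a nondecreasing sequence of solid sets with profiles $g_n$. The probability that $(U_n,V_n)\notin\mathcal C_n$ infinitely often is $0$ or $1$ according as the series*
$$\sum_{n=1}^\infty\int_0^\infty\min\Big\{b_n(1+v^2),\ a_n\Psi\big(g_n(v)\big)\Big\}\,e^{-v^2/2}\,dv \tag{3.3}$$
*converges or diverges.*

**Remark 3.3.** With the variances regarded as known, $\mathcal C_n$ defines a joint confidence region, which misses $(\theta_\alpha,\vartheta_\alpha)$ exactly when $(U_n,V_n)\notin\mathcal C_n$. The theorem requires no convexity or smoothness of these regions.

## 4. The coupling approach

We write $y_n\prec n^\kappa$ if $y_n=O(n^{\kappa-\varepsilon})$ a.s. for some nonrandom $\varepsilon>0$. A sequence $(S_n)$ is called *$c$-negligible* if
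$$\max_{0\le i\le n^c}|S_{n+i}-S_n|\prec n^{c/2}.$$
This holds if $S_n\prec n^{c/2}$, and also if $S_{n+1}-S_n\prec n^{-c/2}$.

The letter $C$ denotes positive constants that may change from line to line. We use two standard consequences of Gaussian tail bounds and the Borel–Cantelli lemma. An OU process is a.s. $O(\log n)$ on $[0,Cn]$. For fixed real $\kappa$, a Brownian motion or an OU process oscillates a.s. by $O(n^{\kappa/2}\log n)$, uniformly over the subintervals of $[0,Cn]$ of length at most $Cn^\kappa$.

### 4.1. A filtering lemma

**Lemma 4.1.** *Let $1/2<c\le1$ and $\gamma_n=\lambda n^{-c}$. Put $\mu=\lambda$ if $c<1$ and $\mu=\lambda-1/2$ if $c=1$, and assume $\mu>0$. Suppose that for large $n$,*
$$y_{n+1}=(1-\gamma_n)y_n+\gamma_n(S_{n+1}-S_n), \tag{4.1}$$
*where $S_n-\sigma W(n)$ is $c$-negligible for a Brownian motion $W$ and some $\sigma>0$. Then there is an OU process $\zeta$, which is a function of $W$ alone, such that*
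$$\frac{\sqrt{2\mu n^c}}{\lambda\sigma}\,y_n-\zeta\Big(\mu\int_1^nx^{-c}dx\Big)\prec1.$$

*Proof.* Let $\chi$ solve $d\chi=-\mu x^{-c}\chi\,dx+\sqrt{2\mu x^{-c}}\,dW$ with $\chi(1)=W(1)$. By a time change, $\chi(x)=\zeta(\mu\int_1^xy^{-c}dy)$ for an OU process $\zeta$. The process $y^*(x)=\lambda\sigma\chi(x)/\sqrt{2\mu x^c}$ satisfies
$$dy^*=-\Big(\frac{\mu}{x^c}+\frac c{2x}\Big)y^*dx+\frac{\lambda\sigma}{x^c}\,dW.$$
On $[n,n+1]$, the bracket equals $\gamma_n(1+O(n^{-\varepsilon}))$ for some $\varepsilon>0$. On the same interval, $y^*$ is $O(n^{-c/2}\log n)$ and oscillates by $O(n^{-c}\log n)$. Integrating by parts in the stochastic integral, we get
$$y^*(n+1)=(1-\gamma_n)y^*(n)+\gamma_n\big(\sigma W(n+1)-\sigma W(n)+r_n\big),\qquad r_n\prec n^{-c/2}.$$

Hence $\delta_n=y_n-y^*(n)$ satisfies (4.1) with a $c$-negligible input. Let $\omega_n$ be the oscillation of this input on $[n,n+n^c]$, and put $\Pi_{n,m}=\prod_{k=n}^{m-1}(1-\gamma_k)$. For large $n$, the weights $\gamma_k\Pi_{k+1,m}$, $n\le k<m$, are products of two monotone sequences. They are bounded by $\gamma_n$ and have total variation at most $2\gamma_n$. Abel summation gives
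$$|\delta_m|\le\Pi_{n,m}|\delta_n|+3\gamma_n\omega_n,\qquad n\le m\le n+n^c. \tag{4.2}$$

We have $\gamma_n\omega_n=O(n^{-\kappa})$ for some $\kappa>c/2$, which we take smaller than $\lambda$ if $c=1$. Along the sequence $n_{i+1}=n_i+\lfloor n_i^c\rfloor$, the factor $(n_{i+1}/n_i)^\kappa\,\Pi_{n_i,n_{i+1}}$ tends to $e^{-\lambda}$ if $c<1$ and to $2^{\kappa-\lambda}$ if $c=1$. Both limits are smaller than $1$, so $n_i^\kappa|\delta_{n_i}|$ is bounded. By (4.2) again, $\delta_n=O(n^{-\kappa})$. ∎

### 4.2. Reduction to independent noises

Put
$$e_n=\theta_n-\theta_\alpha,\quad \Delta=\vartheta_\alpha-\theta_\alpha,\quad N_n=\sum_{k\le n}\mathrm I_{\{X_k>\theta_\alpha\}},\quad D_n=\sum_{k\le n}(X_k-\theta_\alpha)_+.$$
Let $(\mathcal F_n)$ be the natural filtration.

**Lemma 4.2.** *Assume $(\mathcal A_1)$.*

1. *The sequence $(e_n)$ satisfies (4.1) with $\gamma_n=a_nf_\alpha$ and an input such that $f_\alpha S_n-(N_n-\bar\alpha n)$ is $a$-negligible.*
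2. *The sequence $(\vartheta_n-\vartheta_\alpha)$ satisfies (4.1) with $\gamma_n=b_n$ and an input such that $\bar\alpha S_n-(D_n-\bar\alpha\Delta n)$ is $b$-negligible.*

*Proof.* (1) By (2.1), the sequence to be controlled has increments
$$J_{n+1}-\mathrm I_{\{X_{n+1}>\theta_\alpha\}}+f_\alpha e_n=d_{n+1}-\big(F(\theta_n)-\alpha-f_\alpha e_n\big).$$
Here $(d_n)$ is a martingale difference sequence with $|d_{n+1}|\le1$ and conditional variance at most $|F(\theta_n)-\alpha|$. By (2.3), the last bracket is $O(e_n^2)\prec n^{-a/2}$.

Also by (2.3), multiplying $d_{n+1}$ by the indicator of $\{|F(\theta_n)-\alpha|\le n^{-1/4}\}$ changes only finitely many terms. After this change, Freedman's inequality [10] gives
$$\mathbb P\Big(\max_{i\le n^a}|d_{n+1}+\dots+d_{n+i}|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(n^{a-1/4}+x)}\Big).$$
This is summable for $x=n^{a/2-1/8}\log n$, which proves (1).

(2) Suppose that $(h_n)$ is adapted, with $|h_{n+1}|\le C|e_n|$ and $\mathbb E[h_{n+1}\mid\mathcal F_n]=O(e_n^2)$. Then its partial sums are $b$-negligible. Indeed, the conditional means are $\prec n^{-b/2}$ because $a>1/2$. The martingale part is $o(n^{1/4})$ by the martingale convergence theorem and Kronecker's lemma, because $\sum e_n^2/\sqrt n<\infty$.

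This applies to $h_{n+1}=\ell(\theta_n,X_{n+1})-\ell(\theta_\alpha,X_{n+1})$, whose conditional mean is $\bar\alpha^{-1}\int_{\theta_\alpha}^{\theta_n}(F(x)-\alpha)\,dx$. Since $\ell(\theta_\alpha,x)-\vartheta_\alpha=(x-\theta_\alpha)_+/\bar\alpha-\Delta$, the claim follows for $\widetilde\vartheta_n$.

For $\widehat\vartheta_n$ we eliminate the fast variable as in [15]:
$$X_{n+1}J_{n+1}-\bar\alpha\,\ell(\theta_n,X_{n+1})=e_n(J_{n+1}-\bar\alpha)+\theta_\alpha\frac{e_{n+1}-e_n}{a_n}.$$
The first term on the right is of the type just treated. By Abel summation and (2.3), the partial sums of the second are $O(n^{a/2}\sqrt{\log n})\prec n^{b/2}$. ∎

### 4.3. Separation of the noises

Fix $p$ and $d$ such that $2<p<p_*$ and $b/p<d<b/2$. The large observations are recorded by
$$L_k=(X_k-\theta_\alpha)\,\mathrm I_{\{X_k-\theta_\alpha>k^d\}}.$$
They are sparse in the following sense. If independent events $A_k$ have probability $O(k^{-dp})$ and $b\le b'<dp$, then
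$$\sup_n\ \#\{k\in[n,n+Cn^{b'}]:A_k\text{ occurs}\}<\infty\qquad\text{a.s.} \tag{4.3}$$
Indeed, the probability that at least $K$ of them occur in the $n$-th window is $O(n^{K(b'-dp)})$, which is summable for large $K$.

We use Sakhanenko's strong approximation in the form of [19, Theorem 1.3]. Let $(x_j)$ be independent centered variables with variances $\sigma_j^2$. Suppose that $\sum\mathbb E|x_j|^q/H_j^q<\infty$ for some $q>2$ and some $H_j\uparrow\infty$. Then, on an enlarged space, there is a Brownian motion $B$ with
$$\sum_{j\le n}x_j=\sum_{j\le n}\sigma_j\big(B(j)-B(j-1)\big)+o(H_n)\qquad\text{a.s.}$$
If $|x_j|\le j^\kappa$ with $\kappa\ge0$, taking $q$ large makes the error $o(n^{\kappa'})$ for any prescribed $\kappa'>\kappa$.

**Lemma 4.3.** *On an enlarged space there are Brownian motions $W$ and $W'$ such that $W$, $W'$ and $(L_k)$ are independent, and*

- *$N_n-\bar\alpha n-\sqrt{\alpha\bar\alpha}\,W(n)$ is $a$-negligible,*
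- *$D_n-\bar\alpha\Delta n-\sum_{k\le n}L_k-\bar\alpha\tau W'(n)$ is $b$-negligible.*

*Proof. Step 1: removing the large observations.* Take an independent copy $(X_k^\dagger)$ of the sample. Exchange $X_k$ and $X_k^\dagger$ whenever their maximum exceeds $\theta_\alpha+k^d$, and call the resulting pair $(X_k^\circ,X_k^{\circ\circ})$. The rule is symmetric, so this pair has the same law as $(X_k,X_k^\dagger)$. Replacing $X_k$ by $X_k^{\circ\circ}$ does not change $L_k$. Therefore $(X_k^\circ)$ is a sample from $F$ independent of $(L_k)$.

Let $N_n^\circ$ count the exceedances of $\theta_\alpha$ among $X_1^\circ,\dots,X_n^\circ$, and let $E_1,E_2,\dots$ be the successive excesses. They are independent of $(N_n^\circ)$ and i.i.d., with mean $\Delta$ and some variance $\sigma^2$. Put $E_j'=E_j\mathrm I_{\{E_j\le j^d\}}$.

The $k$-th increments of
$$D_n-\sum_{k\le n}L_k\qquad\text{and}\qquad\sum_{j\le N_n^\circ}E_j'$$
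both lie in $[0,k^d]$. They agree unless an exchange occurs at time $k$, or $k$ is the time of an excess with $E_j>j^d$. Since $N_n^\circ\sim\bar\alpha n$, (4.3) bounds the number of such times in $[n,n+n^b]$. As $d<b/2$, the difference of the two sums is $b$-negligible. For the same reason, $N_n-N_n^\circ$ is $a$-negligible.

*Step 2: Gaussian approximation.* Apply Sakhanenko's theorem separately to the indicators and to the $E_j'$, with independent randomizations. We get Brownian motions $B_1,B_2$ such that $B_1$, $B_2$ and $(L_k)$ are independent, and
$$N_n^\circ-\bar\alpha n=\sqrt{\alpha\bar\alpha}\,B_1(n)+o(n^{1/4}),$$
$$\sum_{j\le n}(E'_j-\mathbb EE_j')-\sum_{j\le n}\sigma_j\big(B_2(j)-B_2(j-1)\big)\prec n^{b/2},$$
where $\sigma_j^2=\operatorname{Var}E_j'$.

The moment of order $p$ gives $\Delta-\mathbb EE_j'=O(j^{-d(p-1)})$, and $d(p-1)>b/2$. It also gives $\sigma_j-\sigma=O(j^{-d(p-2)/2})$. Replacing $\sigma_j$ by $\sigma$ thus adds a Gaussian sum whose variance over $[n,n+n^b]$ is $O(n^{b-d(p-2)})$. By Lévy's maximal inequality, this sum is $b$-negligible. Hence $\sum_{j\le n}(E_j'-\Delta)-\sigma B_2(n)$ is $b$-negligible.

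This remains true with $N_n^\circ$ in place of $n$, because $N_n^\circ\sim\bar\alpha n$ and its increments are $0$ or $1$. Moreover $|N_n^\circ-\bar\alpha n|\le n^a$ eventually, so $B_2(N_n^\circ)-B_2(\bar\alpha n)\prec n^{b/2}$. We conclude that, up to a $b$-negligible sequence, $D_n-\bar\alpha\Delta n-\sum_{k\le n}L_k$ equals
$$\Delta\sqrt{\alpha\bar\alpha}\,B_1(n)+\sigma B_2(\bar\alpha n).$$

*Step 3: splitting the common noise $B_1$.* Fix $c\in(a,b)$. Write $\bar B$ for the piecewise linear interpolation of $B$ on the grid $\{i^{1/(1-c)}:i\ge0\}$, whose mesh near $x$ is of order $x^c$. For a Brownian motion, $\bar B$ and $B-\bar B$ are independent. Take a new independent Brownian motion $B_3$ and set
$$W=(B_1-\bar B_1)+\bar B_3,\qquad B_4=\bar B_1+(B_3-\bar B_3).$$
These are independent Brownian motions, and together they are independent of $(B_2,(L_k))$.

The function $B_1-W=\bar B_1-\bar B_3$ has slope $O(x^{-c/2}\log x)$. It is therefore $a$-negligible, since $c>a$. The function $B_1-B_4=(B_1-\bar B_1)-(B_3-\bar B_3)$ is $O(x^{c/2}\log x)$. It is therefore $b$-negligible, since $c<b$.

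Finally define $W'$ by
$$\bar\alpha\tau W'(x)=\Delta\sqrt{\alpha\bar\alpha}\,B_4(x)+\sigma B_2(\bar\alpha x).$$
It is a standard Brownian motion because $\Delta^2\alpha\bar\alpha+\sigma^2\bar\alpha=\operatorname{Var}((X-\theta_\alpha)_+)$. ∎

**Proof of Theorem 3.1.** Choose $n_0$ with $b_{n_0}<1$. Let $\Lambda_n=0$ for $n\le n_0$, and for $n\ge n_0$ let
$$\Lambda_{n+1}=(1-b_n)\Lambda_n+\frac{b_n}{\bar\alpha}L_{n+1},\qquad R_n=\sqrt{\frac{n^b}{\Gamma_\vartheta}}\,\Lambda_n. \tag{4.4}$$
By Lemmas 4.2 and 4.3, Lemma 4.1 applies to $e_n$, with the Brownian motion $W$, $\lambda=a_1f_\alpha$ and $\sigma=\sqrt{\alpha\bar\alpha}/f_\alpha$. It also applies to $\vartheta_n-\vartheta_\alpha-\Lambda_n$, with $W'$, $\lambda=b_1$ and $\sigma=\tau$. This gives (3.1), with $\xi$, $\eta$ and $(L_k)$ independent.

If $p_*>2/b$, choose $p>2/b$ and $d>1/p$. Then $L_k=0$ eventually, so Lemma 4.1 applies directly to $\vartheta_n-\vartheta_\alpha$. ∎

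## 5. Proof of the joint law of the iterated logarithm

Define $z_l$ by $t(z_l)=l$, and call $\mathcal B_l=[z_l,z_{l+1})$ the $l$-th *block*. We have $z_l\asymp l^{1/(1-b)}$ if $b<1$ and $z_l=e^{l/\beta}$ if $b=1$. In both cases $z_{l+1}/z_l$ is bounded and $z_{l+1}-z_l\asymp z_l^b$. On $[z_l,z_{l+2}]$, the ratio $s'/t'$ of the clock speeds is of order
$$T_l=z_l^{b-a}.$$
We only consider $l$ so large that $s'\ge t'$ beyond $z_l$.

### 5.1. Gaussian estimates

**Lemma 5.1.** *Suppose that each event $A_l$ is determined by $(\xi(s(x)),\eta(t(x)))$ for $z_l\le x\le z_{l+2}$. Then*
$$\mathbb P\Big(\bigcup_lA_l\Big)\ge C^{-1}\min\Big\{1,\sum_l\mathbb P(A_l)\Big\}.$$
*If the series diverges, infinitely many $A_l$ occur almost surely. The same holds if each $A_l$ is determined by a given OU process on $[l,l+2]$.*

*Proof.* The pair is a Markov process with standard Gaussian marginals. Its transition operator from $x$ to $x'$ is diagonal in the basis of products of Hermite polynomials. The eigenvalues are
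$$e^{-i(s(x')-s(x))-j(t(x')-t(x))},\qquad i,j\ge0.$$
Its norm on centered square integrable functions is therefore $e^{-(t(x')-t(x))}$. By the Markov property and the Cauchy–Schwarz inequality,
$$|\operatorname{Cov}(\mathrm I_{A_k},\mathrm I_{A_l})|\le e^{2-|k-l|}\sqrt{\mathbb P(A_k)\mathbb P(A_l)}.$$
Every finite sum $M=\sum\mathrm I_{A_l}$ thus satisfies $\operatorname{Var}M\le C\,\mathbb EM$. The two conclusions follow from $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2$ and from Chebyshev's inequality. The proof for one OU process is identical. ∎

The next estimate is classical [17]. We include a proof of the uniform version that we need.

**Lemma 5.2.** *For an OU process $\zeta$ and all $u,r\ge0$,*
$$\mathbb P\Big(\sup_{[0,r]}|\zeta|\ge u\Big)\le C\Big(r+\frac1{1+u^2}\Big)\Psi(u). \tag{5.1}$$
*If $r\ge1$, then*
$$\mathbb P\Big(\sup_{[0,r]}\zeta\ge u\Big)\ge C^{-1}\min\{1,r\Psi(u)\}. \tag{5.2}$$

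*Proof.* Put $\delta=1/(1+u^2)$. The Gaussian tail satisfies $\bar\Phi(u)\asymp\delta\Psi(u)$. Write $\zeta(r)=e^{-r}B(e^{2r})$ with $B$ a Brownian motion. The reflection principle gives
$$\mathbb P\Big(\sup_{[0,\delta]}|\zeta|\ge u\Big)\le4\bar\Phi(ue^{-\delta})\le C\bar\Phi(u).$$
Covering $[0,r]$ by intervals of length $\delta$ proves (5.1).

For $0\le h\le1$, considering $\zeta(0)+\zeta(h)$ shows that
$$\mathbb P(\zeta(0)\ge u,\ \zeta(h)\ge u)\le\bar\Phi\big(u\sqrt{1+\tanh(h/2)}\big)\le\bar\Phi(u)e^{-u^2h/6}.$$
Let $M$ count the points $i\delta\in[0,1]$ at which $\zeta\ge u$. Then $\mathbb EM\asymp\Psi(u)$ and $\mathbb EM^2\le C\,\mathbb EM$. This proves (5.2) for $r=1$, and Lemma 5.1 extends it to $r\ge1$. ∎

Set $\Xi_n=(\xi(s_n)/\varphi_n,\ \eta(t_n)/\psi_n)$.

**Lemma 5.3.** *Let $a<c<b$ and $(u,v)\in\mathbb R^2$. Let $\mathcal N$ be a nonrandom set of integers with at most one element in each block, such that*
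$$\sum_{n\in\mathcal N}t_n^{-v^2}\min\big\{1,n^{c-a-(1-a)u^2}\big\}=\infty. \tag{5.3}$$
*Then almost surely $(u,v)$ is a cluster point of $\Xi_m$ along $m\in\bigcup_{n\in\mathcal N}[n,n+n^c]$.*

*Proof.* Fix $\delta>0$. For $n\in\mathcal N$, consider the event that $|\eta(t_n)-v\psi_n|\le\delta\psi_n$ and that $|\xi(k)-u\varphi_n|\le\delta\varphi_n$ for some integer $k\in[s(n),s(n+n^c)]$.

For large $n$, the first condition has probability at least $t_n^{-v^2}/2$. For each $k$, the second has probability at least $s_n^{-u^2}/2$, and the number of available $k$ is of order $n^{c-a}$. By independence and Lemma 5.1, the probability of the event is at least a constant times the term of (5.3). By Lemma 5.1 again, infinitely many of these events occur.

When one occurs, let $m=\lfloor s^{-1}(k)\rfloor$. Then $s_m-k=O(n^{-a})$ and $t_m-t_n=O(n^{c-b})$. Hence each coordinate of $\Xi_m$ is within $\delta+o(1)$ of the corresponding coordinate of $(u,v)$. Let $\delta$ tend to $0$ along a sequence. ∎

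### 5.2. The Gaussian part

**Lemma 5.4.** *Almost surely, $(\Xi_n)$ is bounded and its cluster points lie in $\mathcal D$. If $\mathcal L$ is a nonrandom set of integers of density one, then almost surely every point of $\mathcal D$ is a cluster point along $\bigcup_{l\in\mathcal L}\mathcal B_l$.*

*Proof.* Let $u,v\ge0$. By independence and (5.1), the probability that $|\xi(s_n)|\ge u\varphi_n$ and $|\eta(t_n)|\ge v\psi_n$ for some $n\in\mathcal B_l$ is at most
$$C\,l^{-v^2}(\log l)\,\min\big\{1,\ z_l^{\,b-a-(1-a)u^2}\log z_l\big\}.$$
This is summable if $v>1$. It is also summable if $(1-a)u^2+(1-b)v^2>1-a$, both for $b<1$ and for $b=1$. The Borel–Cantelli lemma, applied to all rational $(u,v)\notin\mathcal D$ with $u,v\ge0$, gives the first claim.

Now let $(u,v)$ be interior to $\mathcal D$, and take $\mathcal N=\{\lceil z_l\rceil:l\in\mathcal L\}$. For $c$ close to $b$, the term of (5.3) with index $l$ is at least $C^{-1}l^{-\kappa}$ for some $\kappa<1$. So Lemma 5.3 applies, and its intervals eventually lie in the corresponding blocks. A cluster set is closed, so it suffices to do this for a countable dense set of points. ∎

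Together with Theorem 3.1, this proves Theorem 3.2 when $p_*>2/b$, and in particular when $b=1$.

### 5.3. The large observations

Assume now that $b<1$, and fix $b'$ with $b<b'<\min(dp,1)$. Since $L_k=O(\sqrt k)$ a.s., we have $\Lambda_n=O(\sqrt n)$. Over the last $n^b\log^2n$ steps before $n$, the product of the factors $1-b_k$ is $O(n^{-2})$. By (4.3), only boundedly many $L_k$ are nonzero during these steps. Hence, almost surely, there is a finite $K$ such that for large $n$,
$$R_n\le1+Kn^{-b/2}\max\{L_k:\ n-n^b\log^2n\le k\le n\}. \tag{5.4}$$
Applying (4.3) once more, we obtain the following property.

**(Q)** The times $m\in[n,n+n^{b'}]$ at which $R_m>1$ are covered by boundedly many intervals of length $O(n^b\log^2n)$.

Note also that, for any $M>0$, condition (3.2) is equivalent to the convergence of $\sum_k\pi_k$, where
$$\pi_k=\mathbb P\big(X-\theta_\alpha>M\sqrt{k^b\log k}\big).$$

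**Proof of Theorem 3.2.** If (3.2) holds, then $L_k=o(\sqrt{k^b\log k})$ a.s. By (5.4), $R_n=o(\psi_n)$, and the result follows from Lemma 5.4. Suppose from now on that (3.2) fails.

*The cluster set contains $\mathcal D$.* By (Q), the indices $l$ such that $R_m\le1$ throughout $\mathcal B_l$ form a set of density one. This set is independent of $(\xi,\eta)$. Apply Lemma 5.4 conditionally on $(L_k)$.

*The cluster set is contained in $\mathcal D\cup\mathcal S$.* Let $u'>u_*$. Choose $p'<p_*$ and $b''\in(b,1)$ such that $(1-a)u'^2>1+b''-a-bp'/2$. By independence and (5.1),
$$\mathbb P\Big(L_k>k^{b/2},\ \sup_{k\le x\le k+k^{b''}}|\xi(s(x))|\ge u'\varphi_k\Big)\le Ck^{-bp'/2+b''-a-(1-a)u'^2}\log k.$$
This is summable, so only finitely many of these events occur. Along any subsequence on which $R_n\to\infty$, (5.4) provides an index $k$ with $L_k>k^{b/2}$ and $k\le n\le k+k^{b''}$. Letting $u'$ decrease to $u_*$, we find that almost surely $\limsup|\xi(s_n)|/\varphi_n\le u_*$ along every such subsequence.

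Let $(u,v)$ be a cluster point. Along a suitable subsequence, $\Xi_n\to(u,v')\in\mathcal D$ and $R_n/\psi_n\to v-v'\ge0$. If $v=v'$ or $v<0$, then $|v|\le|v'|$, so $(u,v)\in\mathcal D$. Otherwise $v\ge0$ and $R_n\to\infty$, so $(u,v)\in\mathcal S$.

*The cluster set contains $\mathcal S$.* It suffices to treat a fixed point with $|u|<u_*$ and $v>0$. Let $c\in(a,b)$ be close to $b$. Call $k$ *huge* if $L_k>M\sqrt{k^b\log k}$, which has probability $\pi_k$ for large $k$. By (4.4), we can choose $M$ so that $R_k\ge v\psi_k$ for all large huge $k$.

For such a $k$, property (Q) gives $k'\in(k,k+k^{b'}]$ with $R_{k'}\le1$. Let $n=n(k)$ be the last time in $[k,k']$ at which $R_n\ge v\psi_k$. Since $R_{m+1}\ge(1-b_m)R_m$, we have
$$R_m\ge(1-o(1))R_n\ge(1-o(1))v\psi_k,\qquad n\le m\le n+n^c.$$
This forces $k'>n+n^c$. By the choice of $n$, we then also have $R_m<v\psi_k$ for $n<m\le n+n^c$. Therefore
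$$R_m/\psi_m\to v\quad\text{uniformly for }m\in[n(k),\,n(k)+n(k)^c]. \tag{5.5}$$

We have $n(k)\sim k$. By (4.3), only boundedly many huge $k$ have $n(k)$ in a given block. Keep one $n(k)$ in each block that contains any, and call the resulting set $\mathcal N$. It is a function of $(L_k)$.

In view of (5.5), it remains to apply Lemma 5.3 to the point $(u,0)$, conditionally on $(L_k)$. Condition (5.3) becomes
$$\sum_{k\text{ huge}}k^{-\kappa}=\infty,\qquad \kappa=\big((1-a)u^2+a-c\big)_+.$$
The summands are independent and bounded, so this holds almost surely as soon as $\sum k^{-\kappa}\pi_k=\infty$.

If $(1-a)u^2<b-a$, choose $c$ so that $\kappa=0$. The series then diverges because (3.2) fails.

Otherwise, since $|u|<u_*$, we can choose $c$ so that $\kappa<1-bp_*/2$. If the series converged, monotonicity of its terms would give $\pi_k=O(k^{\kappa-1})$. Then $X_+$ would have all moments of order less than $2(1-\kappa)/b$. This number exceeds $p_*$, a contradiction. ∎

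## 6. Proof of the integral test

Here $R_n=0$. By Theorem 3.1 and the bounds on OU processes recalled in Section 4, almost surely for large $n$,
$$|U_n^2-\xi(s(x))^2|<1,\qquad|V_n^2-\eta(t(x))^2|<1,\qquad n\le x\le n+1. \tag{6.1}$$

### 6.1. Discretization

Put $w_j=\sqrt{2j}$. For a profile $g$, let
$$Q(g,T)=\sum_{j\ge0}\frac{e^{-j}}{\sqrt{j+1}}\min\big\{j+1,\ T\,\Psi(g(w_j))\big\}.$$
The function $\Psi\circ g$ is nondecreasing, and $w_{j+1}-w_j\asymp(j+1)^{-1/2}$. Cutting the integral at the points $w_j$ shows that the $n$-th term of (3.3) is of order $n^{-b}Q(g_n,n^{b-a})$.

Let $Q_l=Q(g_{\lceil z_l\rceil},T_l)$. Since $g_n$ is nondecreasing in $n$, the part of (3.3) with $n\in\mathcal B_l$ lies between $C^{-1}Q_{l+1}$ and $CQ_l$. So (3.3) converges if and only if $\sum Q_l<\infty$.

Very high levels will be harmless, because $\varepsilon_l=\sum_{j>\sqrt{T_l}}\sqrt{j+1}\,e^{-j}$ is summable in $l$.

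### 6.2. The convergent case

Let $g=g_{\lceil z_l\rceil}$ with $l$ large, and suppose that $(U_n,V_n)\notin\mathcal C_n$ for some $n\in\mathcal B_l$. Then $|U_n|\ge g(|V_n|)$. Choose $j$ with $w_j\le|\eta(t_n)|<w_{j+1}$. By (6.1), $|V_n|\le w_{j+2}$, and hence
$$|\eta(t_n)|\ge w_j,\qquad\xi(s_n)^2\ge g(w_{j+2})^2-1. \tag{6.2}$$

For given $j$, cut $[l,l+1]$ into $j+1$ equal intervals of the slow clock. By (5.1), the first inequality in (6.2) holds somewhere in a given interval with probability at most $Ce^{-j}/\sqrt{j+1}$. The corresponding interval of the fast clock has length of order $T_l/(j+1)$. If $j\le\sqrt{T_l}$, the second inequality holds somewhere in it with probability at most
$$C\min\Big\{1,\frac{T_l}{j+1}\Psi\big(g(w_{j+2})\big)\Big\}.$$
Here we used that changing $u^2$ by at most $1$ changes $\Psi(u)$ by a bounded factor.

Multiply the two probabilities, by independence, and sum over the intervals and over $j$. The probability that (6.2) holds for some $j$ and some $n\in\mathcal B_l$ is then at most $C(Q_l+\varepsilon_l)$. The Borel–Cantelli lemma concludes this case.

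### 6.3. The divergent case

We first show that the slow process lingers at the levels it reaches. For an integer $K\ge3$, let $\Omega_j$ be the event that both of the following hold:

- $\eta\ge w_{j+1}$ on some subinterval of $[l,l+2]$ of length $r_j=1/(12(j+1))$;
- $\sup_{[l,l+2]}\eta<w_{j+K}$.

We claim that $K$ can be chosen so that
$$\mathbb P(\Omega_j)\ge C^{-1}\sqrt{j+1}\,e^{-j}\qquad\text{for all }j\ge0. \tag{6.3}$$

By (5.2), $\eta$ enters $[w_{j+2},\infty)$ during $[l,l+1]$ with probability at least $C^{-1}\sqrt{j+1}\,e^{-j}$. From the first such time on, it evolves as $e^{-r}(y+B(e^{2r}-1))$, where $y\ge w_{j+2}$ and $B$ is a new Brownian motion. For $r\le r_j$,
$$w_{j+2}-e^rw_{j+1}\ge\frac1{4\sqrt{j+1}},\qquad e^{2r}-1\le\frac1{j+1}.$$
By Brownian scaling, $\eta$ therefore stays above $w_{j+1}$ for a time $r_j$ with conditional probability bounded away from zero. On the other hand, (5.1) gives
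$$\mathbb P\Big(\sup_{[l,l+2]}\eta\ge w_{j+K}\Big)\le C\sqrt K\,e^{-K}\sqrt{j+1}\,e^{-j}.$$
Taking $K$ large proves (6.3). On $\Omega_j$ the supremum lies in $[w_{j+1},w_{j+K})$, so each outcome belongs to at most $K$ of the events $\Omega_j$.

Now let $g=g_{\lceil z_{l+2}\rceil}$. Let $A_l$ be the event that, for some $j$ and some $x\in[z_l,z_{l+2}]$,
$$\eta(t(x))\ge w_{j+1},\qquad\xi(s(x))^2\ge g(w_j)^2+1.$$
Let $l$ be large and $j\le\sqrt{T_l}$. On $\Omega_j$, the first inequality holds on an interval whose length on the fast clock is at least $C^{-1}T_l/(j+1)\ge1$. Since $\xi$ is independent of $\eta$, (5.2) gives
$$\mathbb P(A_l\mid\eta)\ge C^{-1}\min\Big\{1,\frac{T_l}{j+1}\Psi\big(g(w_j)\big)\Big\}\qquad\text{on }\Omega_j.$$
Together with (6.3), this yields
$$K\,\mathbb P(A_l)\ge\sum_{j\le\sqrt{T_l}}\mathbb P(A_l\cap\Omega_j)\ge C^{-1}Q_{l+2}-C\varepsilon_l.$$
Thus $\sum\mathbb P(A_l)=\infty$, and infinitely many $A_l$ occur by Lemma 5.1.

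When $A_l$ occurs with $l$ large, put $n=\lfloor x\rfloor$. By (6.1), $|V_n|\ge w_j$ and $|U_n|>g(w_j)\ge g_n(|V_n|)$. Hence $(U_n,V_n)\notin\mathcal C_n$. This proves Theorem 3.3. ∎

## 7. Examples and an extension

### 7.1. Three joint statistics

In this subsection we assume $(\mathcal A_1)$ and $p_*>2/b$.

*Simultaneous failure of two confidence intervals.* Let $u_n,v_n\ge1$ be nondecreasing, and apply Theorem 3.3 to $\mathcal C_n=\{|u|\le u_n\}\cup\{|v|\le v_n\}$. Almost surely, the inequalities $|U_n|>u_n$ and $|V_n|>v_n$ hold together infinitely often if and only if
$$\sum_n\min\Big\{b_nv_n,\ a_n\frac{u_n}{v_n}e^{-u_n^2/2}\Big\}e^{-v_n^2/2}=\infty.$$

*The product of the errors.* For $b<1$, maximizing $uv$ over $\mathcal D$ reveals a transition at $b=(1+a)/2$. Almost surely,
$$\limsup_{n\to\infty}\frac{U_nV_n}{\log n}=\begin{cases}1-a&\text{if }b\le(1+a)/2,\\[2pt]2\sqrt{(b-a)(1-b)}&\text{if }(1+a)/2\le b<1.\end{cases}$$

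*The Wald statistic.* For large $n$, let $\mathcal C_n$ be the disc of radius $r_n$, where $r_n^2=2(1-a)\log n+\kappa\log\log n$ and $\kappa>1$. The range $v>r_n$ makes a summable contribution to (3.3). For $v\le r_n$, the integrand is
$$\min\Big\{b_n(1+v^2)e^{-v^2/2},\ \frac{a_1\sqrt{1+r_n^2-v^2}}{n(\log n)^{\kappa/2}}\Big\}.$$
The second entry is the smaller one up to $v\asymp\sqrt{\log n}$ if $b<1$, and up to $v\asymp\sqrt{\log\log n}$ if $b=1$. The integral is accordingly of order $n^{-1}(\log n)^{1-\kappa/2}$ or $n^{-1}(\log n)^{(1-\kappa)/2}\sqrt{\log\log n}$. Hence, almost surely,
$$\limsup_{n\to\infty}\frac{U_n^2+V_n^2-2(1-a)\log n}{\log\log n}=\begin{cases}4&\text{if }b<1,\\3&\text{if }b=1.\end{cases}$$

### 7.2. Other two-time-scale algorithms

The truncated ellipse also appears for fully coupled recursions. With $1/2<a<b\le1$, consider real sequences
$$x_{n+1}=x_n+a_n\big(G(x_n,y_n)+\epsilon_{n+1}\big),\qquad y_{n+1}=y_n+b_n\big(H(x_n,y_n)+\epsilon'_{n+1}\big),$$
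with nonrandom initial values. Suppose that the vectors $(\epsilon_n,\epsilon_n')$ are i.i.d. and centered, with positive definite covariance and a finite moment of some order $p\in(2/a,4)$. Suppose that near the origin
$$G=G_1x+G_2y+O(x^2+y^2),\qquad H=H_1x+H_2y+O(x^2+y^2).$$
Assume $G_1<0$ and $\nu=H_1G_2/G_1-H_2>0$, with $b_1\nu>1/2$ if $b=1$. Define the clocks with $|G_1|$ in place of $f_\alpha$ and $b_1\nu$ in place of $b_1$. Let $U_n,V_n$ be $x_n,y_n$ divided by their asymptotic standard deviations.

**Theorem 7.1.** *If $(x_n,y_n)\to0$ a.s., then (3.1) holds with $R_n=0$. The cluster set of $(U_n/\varphi_n,V_n/\psi_n)$ is almost surely $\mathcal D$, and the test of Theorem 3.3 is valid.*

*Proof.* By [15, Proposition 1], $x_n=O(\sqrt{a_n\log n})$ and $y_n=O(\sqrt{b_n\log n})$ a.s. Hence $G(x_n,y_n)-G_1x_n\prec n^{-a/2}$. Moreover,
$$H(x_n,y_n)+\epsilon'_{n+1}=-\nu y_n+\Big(\epsilon'_{n+1}-\frac{H_1}{G_1}\epsilon_{n+1}\Big)+\frac{H_1}{G_1}\,\frac{x_{n+1}-x_n}{a_n}+O(n^{-a}\log n).$$
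The last two terms have $b$-negligible partial sums, as in Lemma 4.2.

By Einmahl's theorem [9], the partial sums of centered i.i.d. vectors with a moment of order $p\in(2,4)$ can be coupled within $o(n^{1/p})$ a.s. to a Brownian motion with the same covariance. The sums of $\epsilon_k$ and of $\epsilon_k'-H_1\epsilon_k/G_1$ are therefore approximated, with an error $\prec n^{a/2}$, by $\sigma_1B_1$ and $\sigma_2B_1+\sigma_3B_2$. Here the $\sigma_i$ are constants and $B_1,B_2$ are independent Brownian motions.

Step 3 of Lemma 4.3 replaces the two occurrences of $B_1$ by independent Brownian motions, and Lemma 4.1 then gives (3.1) with $R_n=0$. Sections 5.1, 5.2 and 6 use only this approximation. ∎
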